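# Existence, Uniqueness and Global Stability in Symmetric Equilibrium Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game between two exponential families that underlies symmetric equilibrium learning of variational autoencoders (VAE). Flach, Schlesinger and Shekhovtsov state that it always has a unique, asymptotically stable equilibrium. We show that existence, uniqueness and stability can each fail, and we replace the statement by a global theory for finite spaces. There, an equilibrium always exists, and all learning trajectories approach an explicit ball whose radius is proportional to the distance between the two families. Below an explicit threshold on this distance, learning converges from every initialisation, exponentially fast with exact gradients and almost surely with single samples. We also prove an exact criterion for point-separating spaces of statistics. Uniqueness holds for all data and all divisions of the space between the players if and only if the space contains every function $f(x)+g(z)$. The same criterion decides stability.

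## 1 INTRODUCTION

Symmetric equilibrium learning (Flach et al., 2024) trains the decoder and the encoder of a VAE as two players, each maximising the likelihood of examples produced by the other. Given marginals $\pi(x)$ on $\mathcal X$ and $\pi(z)$ on $\mathcal Z$, its theory is developed for the exponential families

$$
\begin{aligned}
p_u(x,z)&=\pi(z)\exp[\langle\phi(x,z),u\rangle-A(u)],\\
q_v(x,z)&=\pi(x)\exp[\langle\psi(x,z),v\rangle-B(v)]
\end{aligned}\tag{1}
$$

and the utilities

$$
L_p(u,v)=\mathbb E_{q_v}\log p_u,\qquad L_q(u,v)=\mathbb E_{p_u}\log q_v. \tag{2}
$$

Theorem 1 of that paper asserts that this game has a unique, asymptotically stable equilibrium. Convergence of gradient learning is deduced from it.

The assertion is false in this generality. Two binary variables suffice for three isolated equilibria. A unique equilibrium can be unstable, and on an infinite space there may be no equilibrium at all. Each of the three guarantees therefore needs its own hypotheses and a new proof.

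In this work, we supply them for finite spaces. We prove existence and a global bound on learning for arbitrary statistics. We prove global convergence whenever the two families intersect or nearly intersect. Two converse theorems then determine exactly when uniqueness and stability hold irrespective of how the statistics are assigned to the players. The main tool is a convex Lyapunov function, which exists even for games with several equilibria or with non-convergent dynamics.

The next two sections fix the setting and state the results. We then apply them to particular models, discuss earlier work and give the counterexamples. The proofs are collected in Appendix A.

## 2 PROBLEM FORMULATION

Let $\Omega=\mathcal X\times\mathcal Z$ be finite. We assume strictly positive marginals, as otherwise one of the utilities (2) equals $-\infty$. Put

$$
w=(u,v),\quad \xi=(\phi,-\psi),\quad h=\log\pi(z)-\log\pi(x),\quad \ell_w=h+\langle\xi,w\rangle .
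$$

The function $\ell_w$ equals $\log(p_u/q_v)$ up to a constant. Each utility is concave in its player's own parameter. The Nash equilibria are therefore the zeros of

$$
F(w)=(\nabla_uL_p,\nabla_vL_q)=\mathbb E_{q_v}\xi-\mathbb E_{p_u}\xi. \tag{3}
$$

*Statistics.* Let $W$ be the function space spanned by $1$ and the components of $\phi$ and $\psi$. We call the statistics *independent* if these functions are linearly independent. For an ordered pair $e=(\omega,\omega')\in\Omega^2$ write $\xi_e=\xi(\omega)-\xi(\omega')$. Let $V$ be the span of all $\xi_e$, and assume $d=\dim V=\dim W-1\ge1$.

Since $F$ takes values in $V$, learning stays in the affine space $w_0+V$ through its initial point. We call these spaces *leaves*, and understand Lyapunov stability within a leaf. There is a single leaf precisely when the statistics are independent.

*Distance between the families.* With $\operatorname{osc}f=\max f-\min f$, define

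$$
\delta=\min_w\operatorname{osc}\ell_w .
$$

The minimum is attained because $\operatorname{osc}$ is a norm on functions modulo constants. Adding a vector of $V^\perp$ to $w$ changes $\ell_w$ by a constant. Hence every leaf contains a minimiser $w_\circ=(u_\circ,v_\circ)$, which we call a *centre*. Notice that $\delta=0$ if and only if $h\in W$, that is, if and only if the families (1) intersect.

*Learning.* Let $D=\max_e|\xi_e|$. We consider the flow, parallel gradient steps and stochastic steps:

$$
\dot w=F(w), \tag{4a}
$$

$$
w_{n+1}=w_n+\alpha F(w_n),\qquad 0<\alpha\le 2/D^2, \tag{4b}
$$

$$
w_{n+1}=w_n+\alpha_n\hat F_n,\qquad \textstyle\sum\alpha_n=\infty,\quad\sum\alpha_n^2<\infty. \tag{4c}
$$

The step sizes $\alpha_n>0$ are deterministic. The estimates $\hat F_n\in V$ are uniformly bounded and have mean $F(w_n)$ given the past. An example is $\xi(\omega')-\xi(\omega)$ with one sample $\omega'\sim q_{v_n}$ and one sample $\omega\sim p_{u_n}$. Statements about (4c) hold almost surely.

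## 3 EQUILIBRIA AND THEIR STABILITY

**Existence and Convergence.** Let $\mathcal S$ be the finite family of subspaces spanned by subsets of $\{\xi_e\}$, including $\{0\}$. Given a centre, define the positive constants

$$
\gamma=\min_{S\in\mathcal S,\ \xi_e\notin S}\operatorname{dist}(\xi_e,S),\qquad
\kappa=(1+D/\gamma)^d,\qquad
\lambda=\min_{y\in V,\ |y|=1}\operatorname{Var}_{p_{u_\circ}}\langle\xi,y\rangle .
$$

The constants $D$, $\gamma$ and $\kappa$ depend on the statistics only.

**Theorem 1.** *For arbitrary statistics and positive marginals, let $\mathcal L$ be a leaf with centre $w_\circ$.*

*(a) The leaf contains an equilibrium. In particular, dependent statistics give infinitely many equilibria.*

*(b) All equilibria in $\mathcal L$ lie within distance $2\kappa\delta/D$ of $w_\circ$. Every trajectory of (4a), (4b) or (4c) in $\mathcal L$ satisfies*

$$
\limsup|w-w_\circ|\le 2\kappa\delta/D .
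$$

*(c) If $3\kappa D^2\delta\le\lambda$, then $\mathcal L$ contains exactly one equilibrium. It is stable for (4a) and (4b), and all three dynamics converge to it from every point of $\mathcal L$. The error is $O(\exp(-\lambda t/2))$ for (4a) and $O((1-\alpha\lambda/2)^n)$ for (4b).*

*(d) If $\delta=0$, the equilibria are exactly the points with $p_u=q_v$. They form the affine space $w_\circ+V^\perp$, and all three dynamics converge to the equilibrium nearest to their initial point.*

The proof is in Appendix A.1. It views a gradient step as a weighted average of relaxed projections onto the hyperplanes $\ell_w(\omega)=\ell_w(\omega')$. The weights depend on $w$, and the hyperplanes need not meet. We construct one convex function that none of these projections increases, so the weights need no further control.

**Uniqueness.** By Theorem 1(a), uniqueness requires independent statistics. We call a pair $(\phi,\psi)$ a *splitting* of a space $W$ if its components together with $1$ form a basis of $W$. Let $\mathcal A$ be the space of additive functions $f(x)+g(z)$. The next theorem identifies the spaces $W$ for which the assertion of Flach et al. (2024) is valid.

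**Theorem 2.** *Let $|\mathcal X|,|\mathcal Z|\ge2$. Let $W$ contain the constants, separate the points of $\Omega$ and have dimension at least three. The following are equivalent.*

1. *$W\supseteq\mathcal A$.*
2. *For all positive marginals and all splittings of $W$, the equilibrium is unique.*
3. *For all positive marginals and all splittings of $W$, every equilibrium is stable for (4a).*
4. *For all positive marginals and all splittings of $W$, there is a unique equilibrium, and it has the global stability properties of Theorem 1(c).*

*If they fail, there are marginals arbitrarily close to uniform and a splitting with at least three equilibria. At one of these, the Jacobian $F'$ has a positive real eigenvalue.*

The dimension assumption only says that each player can be given a statistic. The proof, in Appendix A.2, shows that a missing additive function bends the map matching the moments of the two families. A suitable splitting turns this bend into multiple equilibria.

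If the players may share statistics, there is also an exact criterion for each individual pair of marginals.

**Theorem 3.** *Let $W$ be as in Theorem 2 and fix positive marginals. All equilibria of all games whose statistics, together with $1$, span $W$ are stable for (4a) if and only if $h\in W$. If $h\notin W$, there is such a game with an unstable equilibrium in which each of $\phi$ and $\psi$ is a basis of $W$ modulo constants.*

**Consistency.** The constant $\kappa$ is exponential in $d$. The agreement between the two distributions can be bounded without it. Let $J(w)=D_{\rm KL}(p_u\|q_v)+D_{\rm KL}(q_v\|p_u)$.

**Proposition 1.** *Every equilibrium satisfies $J\le\delta^2/4$. Every trajectory of (4b), convergent or not, satisfies*

$$
\frac1N\sum_{n<N}J(w_n)\le\frac{|w_0-w_\circ|^2}{\alpha N}+\frac{\delta^2}{2}.
$$

The last two statements are proved in Appendix A.3.

## 4 CONSEQUENCES FOR MODELS AND LEARNING SETUPS

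**Lifted VAEs.** Let $\mathcal F\subseteq\mathbb R^{\mathcal X}$ and $\mathcal G\subseteq\mathbb R^{\mathcal Z}$ be spanned by the constants and the sufficient statistics of a conditional decoder and encoder respectively. Replacing their networks and cumulant functions by arbitrary functions gives families (1) with statistics spanning $\mathcal F\otimes\mathbb R^{\mathcal Z}$ and $\mathbb R^{\mathcal X}\otimes\mathcal G$. For this lift and every larger one, $W\supseteq\mathcal A$. Theorem 1(d) thus proves global convergence for all positive marginals and identifies the limit.

The equilibrium distributions of this lift are exactly those whose logarithm lies in the intersection $\mathcal F\otimes\mathcal G$ of the two spaces. These are the EF-Harmoniums, known to be the consistent pairs (Arnold and Strauss, 1991; Shekhovtsov et al., 2022). This set does not depend on $\pi$. Being an equilibrium of the lifted game therefore does not imply that the data are fitted.

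**Restricted Statistics.** Fix independent statistics, not necessarily spanning $\mathcal A$, and let the marginals approach a positive pair with $h\in W$. Then $\delta\to0$, the centres converge, and $\lambda$ has a positive limit. Hence Theorem 1(c) applies on a neighbourhood of every such pair, in particular of the uniform marginals. By Theorem 2, the latter neighbourhood in general depends on the splitting.

**Harmoniums.** Let $x$ and $z$ be binary vectors and $W=\operatorname{span}\{1,x_i,z_j,x_iz_j\}$. Then $h\in W$ exactly when both marginals are product distributions.

If the players use the same minimal statistic $\phi=\psi$, then (4a) is, up to a factor of two, gradient descent on the strictly convex function $A(u)+B(v)$ within a leaf. This function has a minimiser there by Theorem 1(a), so the flow converges for all positive marginals. Small $\delta$ is thus not necessary for an individual game. However, Theorem 3 shows that if either marginal is not a product, linear changes of the players' coordinates produce an unstable equilibrium.

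## 5 RELATED WORK

**Symmetric Learning.** The game and its moment-matching description are due to Flach et al. (2024). Their proof applies the theory of Rosen (1965) to a dual entropy game, in which each player has its own constraints that move with the opponent's strategy. Rosen's theorem for coupled constraints requires one constraint set shared by the players, and even then gives uniqueness only among normalised equilibria. It therefore does not yield the stated conclusion.

**Wake-Sleep and Retraining.** Ikeda et al. (1998) analyse the wake-sleep algorithm (Hinton et al., 1995), mainly for factor analysis. Bertrand et al. (2024) and Wei et al. (2026) study local stability of models retrained on mixtures of real and generated data. Schlesinger and Flach (2025) state a uniqueness theorem for an exponential family game with such mixtures. The utilities (2) contain no separate real-data term, and our conclusions are global.

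**Projection Methods.** Successive projections onto finitely many affine subspaces of a Euclidean space stay bounded (Aharoni et al., 1984; Meshulam, 1996); see Bauschke and Tung (2025) and Reem and Censor (2026) for extensions. This phenomenon, and the idea of treating subspaces by increasing dimension, underlie Lemma 2. We need it in the form of a smooth convex Lyapunov function, with a limiting radius independent of the initial point. For $\delta=0$ the argument reduces to variational stability (Mertikopoulos and Zhou, 2019). Lemma 3 can alternatively be derived from the boundedness of weighted least squares solutions (Stewart, 1989).

**Exponential Maps.** Müller and Regensburger (2012) and Müller et al. (2019) characterise injectivity and bijectivity of exponential maps for a fixed pair of subspaces and all positive coefficients. Theorem 1 gives existence also where injectivity fails. Theorem 2 varies the splitting, permits only the special base measures in (1), and includes the dynamics.

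## 6 EXAMPLES

In all three examples $x\in\{-1,1\}$, $\pi(x)$ is uniform and the statistics are independent. The failures are thus not caused by redundant parameters. Differentiating (3) gives

$$
-F'(w)=\begin{pmatrix}\operatorname{Cov}_p(\phi,\phi)&-\operatorname{Cov}_q(\phi,\psi)\\-\operatorname{Cov}_p(\psi,\phi)&\operatorname{Cov}_q(\psi,\psi)\end{pmatrix}. \tag{5}
$$

**Three Equilibria.** Let $z\in\{1,2\}$, $\pi(z)=(1/5,4/5)$, $\phi=x$ and $\psi=xz$. The equilibrium equations are

$$
\tanh u=\frac{\sinh v+\sinh2v}{\cosh v+\cosh2v},\qquad
\frac95\tanh u=\frac{\sinh v+2\sinh2v}{\cosh v+\cosh2v}.
$$

Eliminating $u$ gives $4\sinh v=\sinh2v$. The equilibria are therefore the origin and $\pm(\operatorname{artanh}(5\sqrt3/9),\operatorname{arcosh}2)$. At the origin, (5) has determinant $\frac52-\frac32\cdot\frac95=-\frac15$, so this point is a saddle.

**A Unique but Unstable Equilibrium.** Let $z\in\{1,2,3\}$ and $\pi(z)=(0.5,0.01,0.49)$. Take $\psi=x$ and $\phi=(xf_1(z),xf_2(z))$ with $f_1=(1,8,0)$ and $f_2=(0,3,0)$.

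At an equilibrium, $p$ and $q$ give the same mean to each $x\mathbf 1[z=j]$. The case $j=3$ forces $v=0$, and the other two then force $u=0$. At this unique equilibrium,

$$
-F'(0)=\begin{pmatrix}1.14&0.24&-3\\0.24&0.09&-1\\-0.58&-0.03&1\end{pmatrix},\qquad
\det(tI-F'(0))=t^3+2.23t^2-0.495t+0.015 .
$$

The polynomial is positive at $0$ and $1$ and negative at $0.1$. It has two positive roots and one negative root, so the stable manifold is a curve. Every trajectory of (4a) outside this curve fails to converge, although it is bounded by Theorem 1(b).

**No Equilibrium on an Infinite Space.** Let $z\in(0,\infty)$ have density $\pi(z)=z\exp(-z)$. Take $\phi=x+z$ and $\psi=x+z/2$, so that the natural parameter domains are $u<1$ and $v<0$. An equilibrium must match the means of both $x$ and $z$. The first gives $u=v$. The second gives $2/(1-u)=-2/v$, that is, $v=u-1$. Hence finiteness cannot be dropped from Theorem 1(a).

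## 7 CONCLUSION

On finite spaces, the symmetric game always has an equilibrium and bounded learning dynamics. Learning converges globally when the two families are close. For point-separating statistics, containing the additive functions is necessary and sufficient for uniqueness and stability over all data and splittings. We do not claim that the threshold in Theorem 1(c) is optimal. Like the original theorem, the results concern the log-linear families (1) and do not cover neural parametrisations.

## A PROOFS

Besides Brouwer's theorem and LaSalle's invariance principle, we use two standard results.

*Mean map* (Brown, 1986). For a minimal exponential family on a finite set, with positive base measure and statistic $\sigma\in\mathbb R^d$, the mean map is a diffeomorphism from $\mathbb R^d$ onto the interior of $\operatorname{conv}\sigma(\Omega)$.

*Almost supermartingales* (Robbins and Siegmund, 1971). Let $X_n,Y_n,Z_n\ge0$ be adapted, with $\mathbb E[X_{n+1}\mid\text{past}]\le X_n-Y_n+Z_n$ and $\sum Z_n<\infty$ almost surely. Then almost surely $X_n$ has a finite limit and $\sum Y_n<\infty$.

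### A.1 Proof of Theorem 1

For $e=(\omega,\omega')$ write $\ell_e(w)=\ell_w(\omega)-\ell_w(\omega')$. This is an affine function of $w$ with gradient $\xi_e$, and $|\ell_e(w_\circ)|\le\delta$.

**Lemma 1.** *There are weights $a_e(w)>0$ with sum one such that*

$$
F(w)=-\tfrac12\sum_e a_e(w)\,\ell_e(w)\,\xi_e .
$$

*Proof.* Let $m_t\propto q_v\exp(t\ell_w)$, so that $m_0=q_v$ and $m_1=p_u$. Then

$$
\frac{d}{dt}\mathbb E_{m_t}\xi=\operatorname{Cov}_{m_t}(\xi,\ell_w)=\tfrac12\sum_e m_t(\omega)m_t(\omega')\,\ell_e(w)\,\xi_e .
$$

Integrate over $[0,1]$ and put $a_e=\int_0^1m_t(\omega)m_t(\omega')\,dt$. ∎

**Lemma 2.** *There is a smooth convex function $\Phi$ on $\mathcal L$ with bounded Hessian such that*

$$
|w-w_\circ|^2\le\Phi(w)\le|w-w_\circ|^2+(2\kappa\delta/D)^2 \tag{6}
$$

*and, for every pair $e$,*

$$
\langle\nabla\Phi(w),\xi_e\rangle\ne0\quad\Longrightarrow\quad\ell_e(w)\,\langle\nabla\Phi(w),\xi_e\rangle>0. \tag{7}
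$$

*Proof.* Write $w=w_\circ+y$ with $y\in V$. If $\delta=0$, then $\ell_e(w)=\langle y,\xi_e\rangle$ and $\Phi=|y|^2$ works. Assume $\delta>0$ and put

$$
\rho_j=\frac{2\delta}{D}\bigl[(1+D/\gamma)^j-1\bigr],\qquad\text{so that}\qquad\gamma(\rho_{j+1}-\rho_j)-D\rho_j=2\delta .
$$

With $P_S$ the orthogonal projection onto $S$, define

$$
\Phi_0(y)=\max_{S\in\mathcal S}\bigl[\,|y-P_Sy|^2+\rho_{\dim S}^2\bigr]=|y|^2+\chi(y).
$$

The function $\Phi_0$ is convex, and $\chi(y)=\max_S[\rho_{\dim S}^2-|P_Sy|^2]$ lies in $[0,\rho_d^2]$. We claim that at every point of differentiability,

$$
\langle\nabla\Phi_0(y),\xi_e\rangle>0\quad\Longrightarrow\quad\langle y,\xi_e\rangle\ge2\delta. \tag{8}
$$

Let $S$ attain the maximum, and put $j=\dim S$ and $y'=y-P_Sy$. Then $\nabla\Phi_0(y)=2y'$. Comparing $S$ with $\{0\}$ gives $|P_Sy|\le\rho_j$.

If $\langle y',\xi_e\rangle>0$, then $\xi_e\notin S$, so $S'=S+\mathbb R\xi_e\in\mathcal S$ has dimension $j+1$. Comparing $S$ with $S'$ gives

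$$
\frac{\langle y',\xi_e\rangle^2}{\operatorname{dist}(\xi_e,S)^2}=|P_{S'}y|^2-|P_Sy|^2\ge\rho_{j+1}^2-\rho_j^2\ge(\rho_{j+1}-\rho_j)^2 .
$$

Hence $\langle y,\xi_e\rangle=\langle y',\xi_e\rangle+\langle P_Sy,\xi_e\rangle\ge\gamma(\rho_{j+1}-\rho_j)-D\rho_j=2\delta$. This proves (8).

Now let $\zeta\in V$ be a centred random vector with a smooth density supported in $|\zeta|\le\delta/(2D)$. Set

$$
\Phi(w)=\mathbb E\,\Phi_0(y+\zeta)=|y|^2+\mathbb E|\zeta|^2+\mathbb E\chi(y+\zeta).
$$

This function is convex. It is smooth with bounded Hessian because $\chi$ is bounded and derivatives can be moved onto the density. The inequality $\rho_d+\delta/(2D)\le2\kappa\delta/D$ gives (6).

As $\Phi_0$ is locally Lipschitz, $\nabla\Phi(w)=\mathbb E\nabla\Phi_0(y+\zeta)$. If $\langle\nabla\Phi(w),\xi_e\rangle>0$, then (8) applies at $y+\zeta$ for some $\zeta$ in the support. Thus $\langle y,\xi_e\rangle\ge3\delta/2$ and $\ell_e(w)\ge\delta/2>0$. Reversing the pair $e$ covers the opposite sign. ∎

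**Descent.** Let $M$ be the set of minimisers of $\Phi$. By (6), it is non-empty, compact and convex, and lies within distance $2\kappa\delta/D$ of $w_\circ$. Since the $\xi_e$ span $V$, Lemma 1 and (7) give

$$
\langle\nabla\Phi,F\rangle\le0,\quad\text{with equality exactly on }M. \tag{9}
$$

For the map $G(w)=w+\alpha F(w)$ of (4b), put $w^e_t=w-\frac{t\alpha}{2}\ell_e(w)\xi_e$. Then $G(w)=\sum_ea_e(w)w^e_1$ and

$$
\ell_e(w^e_t)=\bigl(1-t\alpha|\xi_e|^2/2\bigr)\ell_e(w).
$$

The first factor is positive for $0\le t<1$. By (7), $\Phi(w^e_t)$ is therefore non-increasing on $[0,1]$. If $w\notin M$, its derivative at $t=0$ is negative for some $e$. Convexity yields

$$
\Phi(G(w))\le\Phi(w),\quad\text{strictly if }w\notin M. \tag{10}
$$

**Part (a).** By (10), $G$ maps $M$ into itself. Brouwer's theorem gives a fixed point, which is an equilibrium. Dependent statistics give infinitely many leaves.

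**Part (b).** By (9), every equilibrium in $\mathcal L$ belongs to $M$. The sublevel sets of $\Phi$ are compact, so (9), (10) and LaSalle's principle show that (4a) and (4b) approach $M$.

For (4c), the bounded Hessian gives

$$
\mathbb E[\Phi(w_{n+1})\mid\text{past}]\le\Phi(w_n)+\alpha_n\langle\nabla\Phi,F\rangle(w_n)+O(\alpha_n^2).
$$

Hence $\Phi(w_n)$ converges, $(w_n)$ is bounded, and $\sum\alpha_n|\langle\nabla\Phi,F\rangle(w_n)|<\infty$. Since $\sum\alpha_n=\infty$, some accumulation point gives equality in (9). Therefore $\Phi(w_n)\to\min\Phi$, and $w_n$ approaches $M$.

**Part (c).** For positive distributions $r,r'$ and functions $f,g$ we have

$$
|\operatorname{Cov}_{r'}(f,g)-\operatorname{Cov}_r(f,g)|\le\tfrac14\operatorname{osc}f\cdot\operatorname{osc}g\cdot\operatorname{osc}\log(r'/r). \tag{11}
$$

Indeed, along $r_t\propto r(r'/r)^t$, the derivative of the covariance is the mean of the product of the centred functions $f$, $g$ and $\log(r'/r)$. Bound the last by its oscillation, and use Cauchy–Schwarz and $\operatorname{Var}f\le(\operatorname{osc}f)^2/4$.

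Let $r=p_{u_\circ}$ and $C=\operatorname{Cov}_r(\xi,\xi)$. On $V$ we have $\lambda I\preceq C\preceq(D^2/4)I$. For $y=(y_1,y_2)\in V$, formula (5) gives

$$
(F'+C)y=(\operatorname{Cov}_q-\operatorname{Cov}_r)(\xi,\langle\psi,y_2\rangle)-(\operatorname{Cov}_p-\operatorname{Cov}_r)(\xi,\langle\phi,y_1\rangle).
$$

On $M$ we have $\operatorname{osc}\log(p/r)\le2\kappa\delta$ and $\operatorname{osc}\log(q/r)\le2\kappa\delta+\delta$. By (11) and $\kappa\ge2$, the operator norm on $V$ satisfies there

$$
\|F'+C\|\le\tfrac14D^2(4\kappa+1)\delta\le\tfrac98\kappa D^2\delta\le\tfrac38\lambda .
$$

By compactness, $\|F'+C\|\le\lambda/2$ on a sublevel set $M'=\{\Phi\le\min\Phi+\varepsilon\}$ with $\varepsilon>0$. This set is a convex neighbourhood of $M$ and is forward invariant for (4a) and (4b). On it,

$$
\langle y,F'y\rangle\le-\tfrac\lambda2|y|^2\quad(y\in V),\qquad\|G'\|\le1-\alpha\lambda/2 .
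$$

Both dynamics thus contract $M'$ at the stated rates. Every trajectory eventually stays in $M'$ by the proof of (b). This gives a unique equilibrium $w_*$, its stability and the deterministic convergence.

For (4c), use $|F|\le D$ and apply the almost supermartingale theorem to

$$
X_n=|w_n-w_*|^2,\quad Y_n=\lambda\alpha_nX_n\mathbf 1[w_n\in M'],\quad Z_n=2\alpha_nD\sqrt{X_n}\,\mathbf 1[w_n\notin M']+O(\alpha_n^2).
$$

Almost surely only finitely many iterates lie outside $M'$. Hence $X_n$ converges and $\sum\alpha_nX_n<\infty$, so its limit is zero.

**Part (d).** If $\delta=0$, then (a) and (b) show that the only equilibrium of each leaf is its centre. The centres are the points where $\ell_w$ is constant, that is, where $p_u=q_v$. They form $w_\circ+V^\perp$. This space meets $w_0+V$ at the orthogonal projection of $w_0$, and (c) gives convergence. ∎

### A.2 Proof of Theorem 2

If $W\supseteq\mathcal A$, then $\delta=0$ for all positive marginals. Theorem 1 gives statement 4, which implies statements 2 and 3. It remains to construct the announced game when $W\not\supseteq\mathcal A$.

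Choose a basis $1,\sigma_1,\dots,\sigma_d$ of $W$. Then $d\ge2$ and $\sigma:\Omega\to\mathbb R^d$ is injective. Define $T(s)$ by requiring that

$$
p\propto\pi(z)\exp\langle s,\sigma\rangle\quad\text{and}\quad q\propto\pi(x)\exp\langle T(s),\sigma\rangle
$$

give the same mean to $\sigma$. By the mean map theorem and the implicit function theorem, $T$ is well defined and smooth in $s$ and in the marginals. Its Jacobian is $T'=C_q^{-1}C_p$, where $C_p$ and $C_q$ are the covariance matrices of $\sigma$.

**Lemma 3.** *For fixed marginals, $T(s)-s$ is bounded on $\mathbb R^d$.*

*Proof.* The points $(s,T(s))$ are the equilibria of the game with $\phi=\psi=\sigma$. Its leaves are the sets $u+v=\text{const}$. Let $c$ minimise $\operatorname{osc}(h+\langle\sigma,c\rangle)$. Each leaf has a centre with $u_\circ-v_\circ=c$. Theorem 1(b), whose radius is the same for all leaves, now bounds $|s-T(s)-c|$. ∎

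Let $r_s\propto\exp\langle s,\sigma\rangle$. For a function $k$ on $\Omega$, define the regression coefficient

$$
\beta_k(s)=\operatorname{Cov}_{r_s}(\sigma,\sigma)^{-1}\operatorname{Cov}_{r_s}(\sigma,k).
$$

By the chain rule, it is the gradient of $\mathbb E_{r_s}k$ with respect to the mean parameter $\mu=\mathbb E_{r_s}\sigma$.

**Lemma 4.** *(a) If $\beta_k\equiv c$, then $k-\langle c,\sigma\rangle$ is constant.*

*(b) Let $\dim(\mathbb R^d/\mathbb Rc)\ge2$, where $c=0$ is allowed. If $\beta_k(s)\in\operatorname{span}\{s,c\}$ for a dense set of $s$, then $\beta_k(s)\in\mathbb Rc$ for all $s$.*

*Proof.* We use that functions $\exp\langle\nu,s\rangle$ with distinct $\nu$ are linearly independent over the polynomials in $s$.

(a) The mean of $k-\langle c,\sigma\rangle$ under $r_s$ is a constant $b$. Thus $\sum_\omega(k-\langle c,\sigma\rangle-b)(\omega)\exp\langle s,\sigma(\omega)\rangle=0$ for all $s$. Since $\sigma$ is injective, every coefficient vanishes.

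(b) By Cramer's rule, $\beta_k(s)$ is a positive scalar function times a finite sum $\sum_\nu n_\nu\exp\langle\nu,s\rangle$, with distinct $\nu$ and constant vectors $n_\nu$. Denote images in $\mathbb R^d/\mathbb Rc$ by bars. By hypothesis and continuity,

$$
\sum_\nu(\bar n_\nu\wedge\bar s)\exp\langle\nu,s\rangle=0\quad\text{for all }s .
$$

Hence $\bar n_\nu\wedge\bar s=0$ for all $\nu$ and $s$. In dimension at least two this forces $\bar n_\nu=0$. ∎

**Lemma 5.** *If $W\not\supseteq\mathcal A$, there are $k\in\mathcal A$ and $s\in\mathbb R^d$ with $\beta_k(s)\notin\operatorname{span}\{s,\beta_k(0)\}$.*

*Proof.* Suppose not. Let $\mathcal A_0$ consist of the additive functions with sum zero. Its dimension is $|\mathcal X|+|\mathcal Z|-2\ge2$. Put $c_k=\beta_k(0)$. If $c_k=0$, Lemma 4(b) gives $\beta_k\equiv0$, and $k$ is constant by Lemma 4(a). So the linear map $k\mapsto c_k$ is injective on $\mathcal A_0$.

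*Case $d\ge3$.* Lemma 4(b) gives $\beta_k(s)\in\mathbb Rc_k$ for all $s$ and all $k\in\mathcal A_0$. For fixed $s$, every non-zero vector is then an eigenvector of the linear map $c_k\mapsto\beta_k(s)$. Hence $\beta_k(s)=b(s)c_k$ with a smooth scalar function $b$ independent of $k$.

Each $bc_k$ is a gradient in $\mu$, so its Jacobian is symmetric. This means $\nabla_\mu b\in\mathbb Rc_k$ for every non-zero $k\in\mathcal A_0$. Two independent choices of $c_k$ show that $b$ is constant. Lemma 4(a) now gives $\mathcal A\subseteq W$, a contradiction.

*Case $d=2$.* The map $k\mapsto c_k$ must be a bijection from $\mathcal A_0$ onto $\mathbb R^2$, and $|\Omega|=4$. Let $k_0\neq0$ span the orthogonal complement of $W$ in $\mathbb R^\Omega$. Since $r_0$ is uniform, each $k\in\mathcal A_0$ has the form

$$
k=\text{const}+\langle c_k,\sigma\rangle+\tau(k)k_0,
$$

where the linear functional $\tau$ is non-zero because $\mathcal A\not\subseteq W$. Thus $\beta_k=c_k+\tau(k)\beta_{k_0}$. Our supposition at $s=c_k$ gives $\beta_{k_0}(s)\in\mathbb Rs$ for all $s$ outside one line. By Lemma 4, $k_0$ is constant, which contradicts $k_0\perp W$. ∎

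**The marginals.** Take $k=f(x)+g(z)$ and $s$ from Lemma 5; necessarily $s\ne0$. Set

$$
\pi(z)\propto\exp(\varepsilon g(z)),\qquad\pi(x)\propto\exp(-\varepsilon f(x)),
$$

and let $T_\varepsilon$ be the corresponding map. Then $T_0$ is the identity. Differentiating the equality of means gives $\partial_\varepsilon T_\varepsilon|_{\varepsilon=0}=\beta_k$.

Choose $\eta$ orthogonal to $s$ and $\beta_k(0)$, but not to $\beta_k(s)$. The function $\Gamma(t)=\langle\eta,\beta_k(ts)\rangle$ satisfies $\Gamma(0)=0\ne\Gamma(1)$. We can multiply $\eta$ by a non-zero real number so that $t-\Gamma(t)$ has a zero $t_0$ with negative derivative:

- If $\Gamma'(0)\ne0$, scale to $\Gamma'(0)=2$ and take $t_0=0$.
- Otherwise $\theta(t)=\Gamma(t)/t$ extends smoothly with $\theta(0)=0\ne\theta(1)$. Pick $t_0\in(0,1)$ with $\theta(t_0)\theta'(t_0)>0$ and scale to $\theta(t_0)=1$. The derivative of $t(1-\theta(t))$ at $t_0$ is $-t_0\theta'(t_0)<0$.

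Put $\nu=s/|s|^2-\eta/\varepsilon$, so that $\langle\nu,s\rangle=1$, and define

$$
H(t)=\langle\nu,T_\varepsilon(ts)\rangle=t+\langle\nu,T_\varepsilon(ts)-ts\rangle .
$$

As $\varepsilon\to0$, $H$ converges to $t-\Gamma(t)$ in $C^1$ on compact intervals. For every sufficiently small $\varepsilon>0$, it therefore has a zero $t_1$ with $H'(t_1)<0$. Fix such an $\varepsilon$. By Lemma 3, $H(t)-t$ is bounded, so $H$ has a further zero on each side of $t_1$.

**The splitting.** Let the columns of $Q$ form a basis of $\nu^\perp$, and take $\phi=\langle s,\sigma\rangle$ and $\psi=Q^\top\sigma$. The matrix $R=[s,-Q]$ is invertible, so this is a splitting of $W$. A point $(u,v)$ is an equilibrium exactly when $T_\varepsilon(us)=Qv$. The equilibria thus correspond to the zeros of $H$, and there are at least three.

At the equilibrium with $u=t_1$, formula (5) reads

$$
-F'=R^\top[C_ps,\,-C_qQ]=R^\top C_q\,[T_\varepsilon'(t_1s)s,\,-Q].
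$$

The vector $T'_\varepsilon(t_1s)s-H'(t_1)s$ lies in $\nu^\perp$, the range of $Q$. Hence

$$
\det(-F')=H'(t_1)(\det R)^2\det C_q<0 .
$$

The polynomial $\det(tI-F')$ is negative at zero and positive for large $t$. So $F'$ has a positive real eigenvalue, and statements 2 and 3 both fail. ∎

### A.3 Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* If $h\in W$, Theorem 1(c) gives stability. Let $h\notin W$, and keep $\sigma$ and $T$ from Appendix A.2.

Suppose that $T'(s)$ is a scalar matrix for every $s$. Then each $T_i$ depends on $s_i$ only. The scalar equals both $\partial_1T_1$ and $\partial_2T_2$, so it is constant. Lemma 3 forces $T(s)=s+c$ for some $c$. Integrating the equality of means gives

$$
\sum_\omega\pi(z)\exp\langle s,\sigma\rangle=\text{const}\cdot\sum_\omega\pi(x)\exp\langle s+c,\sigma\rangle\quad\text{for all }s .
$$

Comparing coefficients yields $h=\langle c,\sigma\rangle+\text{const}$, a contradiction.

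We can therefore fix $s$ and a vector $b_1$ such that $b_1$ and $T'(s)b_1=C_q^{-1}C_pb_1$ are linearly independent. Choose $y$ with $\langle y,b_1\rangle>0>\langle y,C_q^{-1}C_pb_1\rangle$. For small $\varepsilon>0$, the vector $b_2=-C_q^{-1}(C_pb_1+\varepsilon y)$ satisfies $\langle y,b_2\rangle>0$. The matrices

$$
K_i=\frac{b_ib_i^\top}{\langle y,b_i\rangle}+I-\frac{yy^\top}{|y|^2},\qquad i=1,2,
$$

are positive definite and satisfy $K_iy=b_i$. Thus $(C_pK_1+C_qK_2)y=-\varepsilon y$.

Take $\phi=K_1^{1/2}\sigma$ and $\psi=K_2^{1/2}\sigma$. Then $(K_1^{-1/2}s,K_2^{-1/2}T(s))$ is an equilibrium. By (5), the vector $(K_1^{1/2}y,-K_2^{1/2}y)\in V$ is an eigenvector of $F'$ there, with eigenvalue $\varepsilon>0$. ∎

*Proof of Proposition 1.* Let $\Delta=\frac12\sum|p_u-q_v|$. Pinsker's inequality gives $\Delta\le\sqrt J/2$. Hence $|F|^2\le D^2\Delta^2\le D^2J/4$ and

$$
\langle F(w),w-w_\circ\rangle=\sum_\omega(q_v-p_u)(\ell_w-\ell_{w_\circ})\le-J+\delta\Delta\le-J+\tfrac\delta2\sqrt J .
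$$

At an equilibrium this yields $J\le\delta^2/4$. For (4b), with $J=J(w_n)$, it gives

$$
|w_{n+1}-w_\circ|^2-|w_n-w_\circ|^2\le-2\alpha J+\alpha\delta\sqrt J+\tfrac14\alpha^2D^2J\le-\alpha J+\tfrac12\alpha\delta^2,
$$

where we used $\alpha D^2\le2$ and $2\delta\sqrt J\le\delta^2+J$. Summing over $n<N$ completes the proof. ∎
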